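# A lower bound for Bayesian estimation of a concave distribution function with mixed interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an event time has a concave distribution function with a bounded continuous density, and is only located relative to finitely many inspection times in a bounded interval. Jongbloed, van der Meulen and Pang proved posterior consistency for such mixed case interval censored data. We study how far consistency can be strengthened to a rate. For every sequence of priors on concave distribution functions that does not depend on the inspection scheme, the worst-case contraction rate is no faster than $n^{-3/8}(\log n)^{-17}$, even if no subject is inspected more than twice. The exponent is sharp when the expected number of inspections is bounded: Dirichlet mixtures of uniforms attain $n^{-3/8}\log n$, under a polynomial lower bound on the base density. In the $L_1$ distance of the inspection measure, the same priors attain $n^{-2/5}\log n$ if all but one randomly chosen inspection per subject are discarded.

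## 1 Introduction

In many follow-up studies the time $X$ of an event is not recorded. Each subject is inspected $K$ times, and at each inspection one learns whether the event has already happened. When $K$ and the inspection times vary between subjects, the data are called mixed case interval censored. We assume that the distribution function of $X$ is concave.

The law of the inspections factors out of the likelihood, so a Bayesian can use one prior for all inspection schemes. We show that this has a polynomial cost, whichever prior on concave distribution functions is used.

### 1.1 Related literature

Schick and Yu (2000) prove consistency of the unrestricted maximum likelihood estimator in the mixed case model. Dümbgen, Freitag-Wolf and Jongbloed (2006) do so under concavity. For $K=1$, Dümbgen, Freitag and Jongbloed (2004) obtain the rate $(\log n/n)^{2/5}$ for concave least squares, under regularity conditions.

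Our starting point is Jongbloed, van der Meulen and Pang (2019), referred to as JMP. They show that every prior whose mixing measure has full weak support is consistent, provided the true density is bounded and continuous and $\mathbb EK^r<\infty$ for some $r>1/2$. They give no rate. Rates of order $(\log n/n)^{1/3}$ are obtained by Ghosal and van der Vaart (2007) for a Dirichlet prior under interval censoring, and by Salomond (2014) for mixtures of uniforms without censoring.

Castillo (2008) gives lower bounds on contraction rates for Gaussian priors. Hoffmann, Rousseau and Schmidt-Hieber (2015) limit, for every prior, how quickly the posterior mass outside a ball can vanish. Closest in spirit to our result are Robins and Ritov (1997) and Ritov et al. (2014), where priors that ignore the design fail for functionals of very rough parameters. Here the parameter is a concave function of one variable and the loss is global.

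### 1.2 Contribution

We prove that $3/8$ is the best worst-case contraction exponent over schemes with $\mathbb EK\le\kappa$, for any $\kappa>1$, among scheme-independent priors on concave distribution functions. This holds for both losses of JMP, over true densities with a common bound. The Dirichlet mixture prior attains this exponent, yet in the worst case it improves when observations are thrown away.

Informally, a second inspection at distance $n^{-1/4}$ from the first yields about $n^{3/4}$ nearly exact observations. These determine the density up to an error $n^{-1/4}$, and they dominate the likelihood over stretches of length $n^{-1/8}$. An uneven follow-up probability can turn the error into a systematic drift, which accumulates to $n^{-3/8}$. The proof compares posteriors from different samples, and needs no lower bound on prior mass.

### 1.3 Outline

Section 2 fixes notation. Section 3 states the results and derives them from six lemmas, which are proved in the appendix.

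## 2 Model, likelihood and prior

### 2.1 Model and likelihood

Let $\mathcal F$ be the set of concave distribution functions on $[0,\infty)$ with $F(0)=0$. Let $\mathcal F_M$ consist of those with a continuous density bounded by $M$. Every $F\in\mathcal F$ has slope at most $1/t$ at $t$.

A *scheme* $Q$ is a law for $(K,T)$, where $K\ge1$ and $0<T_1<\dots<T_K\le1$. The bound $1$ is a choice of time unit. The times cut $(0,\infty)$ into $K+1$ *gaps* $I$, whose masses we write as $F(I)$. We observe $(K,T)$ and the gap containing $X\sim F_0$, where $X$ is independent of $(K,T)$. The sample $\mathcal D_n$ consists of $n$ independent copies. Its likelihood is proportional to $\prod_iF(I_i)$, where $I_i$ is the gap containing $X_i$.

Let $\mu$ be the law of a time chosen uniformly from $T_1,\dots,T_K$. The losses of JMP are
$$d_n(F,F_0)=\frac1n\sum_{i=1}^n\ \sum_{\text{gaps }I\text{ of }i}|F(I)-F_0(I)|,\qquad d_\mu(F,F_0)=\int|F-F_0|\,d\mu .$$
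For each subject,
$$\sum_I|F(I)-F_0(I)|\ge\max_j|F(T_j)-F_0(T_j)|.\tag{2.1}$$

### 2.2 Prior specification

A *prior* is a Borel probability measure $\Pi$ on $\mathcal F$ with $\Pi(F(1)<1)>0$. This condition ensures that the posterior is defined for every sample.

A *Dirichlet mixture prior* is the law of $F=\int\Psi(\cdot,\theta)\,dG(\theta)$, where $\Psi(x,\theta)=\min(x,\theta)/\theta$ and $G$ is a Dirichlet process with concentration $\alpha>0$. We require its base density to satisfy
$$g_0(\theta)\ge c\min(\theta,1/\theta)^\beta,\qquad\theta>0,\tag{2.2}$$
for some $c,\beta>0$. The Gamma mixture of Pareto densities proposed in JMP satisfies this with $\beta=2$.

## 3 Posterior contraction

Put $\varepsilon_n=n^{-3/8}(\log n)^{-17}$. For priors $\Pi_n$, define
$$S_n(F_0,Q)=\mathbb E_{F_0,Q}\,\Pi_n\big(F:\ d_n(F,F_0)\wedge d_\mu(F,F_0)\le\varepsilon_n\mid\mathcal D_n\big).$$

**Theorem 3.1.** *Let $M>0$ and let $(\Pi_n)$ be any sequence of priors on $\mathcal F$.*

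*(i) For every $\delta>0$ there are $F_{0,n}\in\mathcal F_M$ and schemes $Q_n$ with $S_n(F_{0,n},Q_n)\to0$. These schemes have $K\le2$ and $Q_n(K=2)\le\delta$, and $T$ has a Lebesgue density given $K$.*

*(ii) There are a fixed $F_0\in\mathcal F_M$ and a fixed scheme $Q$, with $K\le2$ and rational inspection times, such that $\liminf_nS_n(F_0,Q)=0$.*

**Theorem 3.2.** *Let $\Pi$ be a Dirichlet mixture prior satisfying (2.2), and let $M>0$ and $\kappa\ge1$. There is a constant $C$ such that*
$$\sup_{F_0\in\mathcal F_M}\ \sup_{Q:\,\mathbb EK\le\kappa}\mathbb E_{F_0,Q}\,\Pi\big(d_n(F,F_0)\vee d_\mu(F,F_0)>Cn^{-3/8}\log n\mid\mathcal D_n\big)\to0 .$$
*If $\kappa=1$, the same holds with $n^{-2/5}$ in place of $n^{-3/8}$.*

Let $\mathcal D_n^{(1)}$ retain one uniformly chosen inspection of each subject, together with its outcome.

**Corollary 3.3.** *For $\Pi$ and $M$ as in Theorem 3.2 there is a constant $C$ such that, uniformly over $F_0\in\mathcal F_M$ and all schemes,*
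$$\mathbb E_{F_0,Q}\,\Pi\big(d_\mu(F,F_0)>Cn^{-2/5}\log n\mid\mathcal D^{(1)}_n\big)\to0 .$$

For the pairs in Theorem 3.1(i), discarding inspections therefore reduces the $d_\mu$-error of a posterior draw by a factor of at least $n^{1/40-o(1)}$.

*Remark.* Theorem 3.1 concerns the posterior distribution, as do the theorems of JMP. It makes no assertion about the posterior mean. The schemes in part (i) satisfy all assumptions of JMP, whereas the scheme in part (ii) is discrete. We do not determine the optimal logarithmic factor, or the best exponent of the full posterior when $\mathbb EK$ is unbounded.

### 3.1 Proof of the lower bound

We may assume $M\le1/2$ and $\delta\le1/3$. Only the values of $F_0$ on $[0,1]$ matter. Let $\mathcal G$ be the set of concave functions on $[0,1]$ that vanish at $0$ and have slopes in $[M/4,M]$. Its $C^1$ members extend to members of $\mathcal F_M$ by attaching an exponential tail.

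Fix the following:

- $F^\circ\in\mathcal G\cap C^2[0,1]$ with slopes in $(M/4,M)$ and negative second derivative;
- a finitely supported scheme $Q^\circ$ with $K\le2$, whose inspection times form a set $\mathcal T$ of rationals containing $1$;
- a closed interval in $(0,1)\setminus\mathcal T$ with distinct rational endpoints.

Positive constants $c,C$ may depend on these choices and on $\delta$. All estimates hold for large $n$, uniformly in the prior and in the scenarios defined below. Put
$$l=\log n,\quad N=\lceil n^{1/4}l^{-5/4}\rceil,\quad k=2\lceil l^{13/4}\rceil,\quad m=kN\asymp n^{1/4}l^2,\quad A=l\varepsilon_n,$$
$$\nu=\frac{\delta n}{3m+1},\qquad\lambda=\frac\nu m,\qquad\Lambda_1=\frac\lambda m\asymp n^{1/4}l^{-6},\qquad\Lambda_2=\frac\nu{N^2}\asymp n^{1/4}l^{1/2}.$$
Substitution gives
$$\begin{gathered}nA^2+A\sqrt{nml}+\nu A^{4/3}+mA^{1/3}\sqrt{\Lambda_1}=o(\Lambda_1),\\ mA^{2/3}=o(1),\qquad\sqrt{\lambda l}+\lambda/N+\Lambda_1=o(N),\qquad Nl=o(\Lambda_2).\end{gathered}\tag{3.1}$$

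Divide the chosen interval into equal cells by $t_0<\dots<t_{3m}$, and let $J=\{m,\dots,2m-1\}$. Split $J$ into $N$ *blocks* of $k$ consecutive indices. Write $F_j=F(t_j)$ and $f_j=m(F_{j+1}-F_j)$, and similarly for other functions. Then $f_j^\circ\asymp1$ and $f^\circ_j-f^\circ_{j+1}\asymp1/m$. Define
$$\|y\|=\max_{\mathcal T}|y|+\frac1m\sum_{j=0}^{3m}|y_j|,$$
$$\mathcal N=\{F\in\mathcal F:\|F-F^\circ\|\le4A\},\qquad B(H)=\{F\in\mathcal F:\|F-H\|\le A/\sqrt l\}.$$

The *nodes* are $0$, the points of $\mathcal T$ and the $t_j$. A function $H$ on the nodes is *admissible* if $H(0)=0$, its successive chord slopes decrease strictly, and $\|H-F^\circ\|\le3A$. Its first and last chord slopes are then within $O(mA)=o(1)$ of those of $F^\circ$.

An admissible $H$ extends to a $C^1$ member of $\mathcal G$. Indeed, choose derivatives in $(M/4,M)$ at the nodes that strictly interlace the chord slopes, and join them by a continuous decreasing function with the required averages. We identify $H$ with such an extension. Note that $B(H)\subset\mathcal N$.

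A *scenario* $(H,s,W)$ consists of an admissible truth $H$, a number $s\in\{1,2\}$ and weights $W\in[0,1]^J$. We set $W_j=0$ outside $J$. Its scheme is as follows.

- With probability $1-s\delta$, use $Q^\circ$.
- Otherwise, inspect at a uniformly chosen $t_j$. With probability $W_j/s$, also inspect at $t_{j+1}$.

Let $Y_j^-,Y_j,Y_j^+$ count the observed gaps $(0,t_j]$, $(t_j,t_{j+1}]$ and $(t_j,\infty)$. Then
$$\mathbb EY_j^-=s\nu H_j,\qquad\mathbb EY_j=\lambda W_jh_j,\qquad\mathbb EY_j^+=\nu(s-W_j+W_{j-1})(1-H_j).\tag{3.2}$$
Call a sample *regular* if $|Y-\mathbb EY|\le10(\sqrt{l\,\mathbb EY}+l)$ whenever $Y$ is one of the following: a count $Y_j^\pm$, a sum of consecutive $Y_j$, the number of first inspections at a $t_j$, or the frequency of an observation arising from $Q^\circ$. These are $O(m^2)$ binomial variables. By Bernstein's inequality the sample is regular with probability $1-o(1)$.

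Let $\ell(F)$ be the log likelihood ratio of $F$ to $F^\circ$. Let $\pi(\cdot\mid\mathcal D)\propto\mathbf 1_{\mathcal N}e^\ell\,d\Pi_n$ be the posterior conditioned on $\mathcal N$, with $\pi=0$ if $\Pi_n(\mathcal N)=0$. For two samples $\mathcal D,\mathcal D'$ and sets $B,B'\subset\mathcal N$,
$$\pi(B\mid\mathcal D)\,\pi(B'\mid\mathcal D')\le\exp\Big\{\sup_{B'}(\ell'-\ell)-\inf_B(\ell'-\ell)\Big\}.\tag{3.3}$$
Indeed, the left side is either zero or at most $\big(\int_Be^\ell/\int_{B'}e^\ell\big)\big(\int_{B'}e^{\ell'}/\int_Be^{\ell'}\big)$, with integrals against $\Pi_n$.

Write $u_j=\log(f_j/f_j^\circ)$ and
$$\Gamma(H,F)=\nu\sum_{j=0}^{3m}\Big\{H_j\log\frac{F_j}{F_j^\circ}+(1-H_j)\log\frac{1-F_j}{1-F_j^\circ}\Big\}.$$
This is affine in $H$, and for $F\in\mathcal N$,
$$|\Gamma(H,F)-\Gamma(H',F)|\le CnA\max_j|H_j-H_j'|.\tag{3.4}$$

**Lemma 3.4.** *Every $F\in\mathcal N$ satisfies $\max_{j\in J}|f_j-f_j^\circ|\le CA^{1/3}$. For a regular sample from $(H,s,W)$, uniformly on $\mathcal N$,*
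$$\ell(F)=s\,\Gamma(H,F)+\sum_{j\in J}\{Y_ju_j-\lambda W_j(f_j-f_j^\circ)\}+o(\Lambda_1).$$

We now define the main family of scenarios. Let $\Omega$ be the set of $\omega\in\{-1,1\}^J$ with $\omega_{j+1}=-\omega_j$ for even $j$. Put $q=\lceil1/(mA)\rceil$, and $\sigma_j=\sigma_{j+1}=\sin(2\pi qj/m)$ for even $j\in J$. For $a\in[0,1]$, *scenario $(a,\omega)$* has $s=1$ and, for $j\in J$,
$$W_j=\frac{w(1+\omega_j/2)}{f_j^\circ},\qquad h_j^{a,\omega}=f_j^\circ\Big\{1+\frac{ab}m\sigma_j(1-4\omega_j)\Big\}.$$
All other increments of $H^{a,\omega}$ between nodes equal those of $F^\circ$. Here $b,w>0$ are small constants, with $w$ chosen so that $W_j\le1/4$. By (3.2),
$$\mathbb EY_j=\lambda w(1+\omega_j/2)-abw\Lambda_1\sigma_j\big(1+\tfrac72\omega_j\big).\tag{3.5}$$
Thus, on average over a pair of cells, increasing $a$ moves the true density and the expected counts in opposite directions. Define
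$$U(F)=\sum_{j\in J}\sigma_ju_j,\qquad V(F)=\sum_{j\in J}\sigma_j\omega_ju_j .$$

**Lemma 3.5.** *For small enough $b$, each $H^{a,\omega}$ is admissible and is within $A/5$ of $F^\circ$ at every node. Moreover, $U(F)=ab/2+o(1)$ uniformly on $B(H^{a,\omega})$.*

In scenario $(a,\omega)$, let $\mathcal M_\eta$ be the set of $F\in\mathcal N$ with $|f_j-h_j^{a,\omega}|>1/N$ for at least $\eta m$ indices $j\in J$. The next lemma shows that a prior which succeeds in every scenario must fit the density closely. The one after it shows that a closely fitting posterior cannot align itself with $\omega$.

**Lemma 3.6.** *Let $\gamma,\eta>0$ and let $n$ be large enough. Suppose every scenario $(H,s,W)$ has a regular sample with $\pi(B(H)\mid\mathcal D)\ge\gamma$. Then every regular sample from every scenario $(a,\omega)$ satisfies*
$$\pi(B(H^{a,\omega})\cap\mathcal M_\eta\mid\mathcal D)\le e^{-N}.$$

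**Lemma 3.7.** *For every $\varrho>0$ there is $\eta>0$ with the following property. If $a\in[0,1]$, $\omega$ is uniform on $\Omega$, and $\mathcal D$ is drawn from scenario $(a,\omega)$, then*
$$\mathbb E\,\pi(F\notin\mathcal M_\eta,\ |V(F)|>\varrho\mid\mathcal D)\to0 .$$

*Proof of Theorem 3.1.* We first show that
$$\inf_{(H,s,W)}\mathbb E\,\pi(B(H)\mid\mathcal D)\to0.\tag{3.6}$$
If not, the infimum is at least some $2\gamma>0$ along a subsequence, to which we pass. The hypothesis of Lemma 3.6 then holds.

Fix an integer $R>1/\gamma$. Let $a$ range over $\{1/R,2/R,\dots,1\}$, and draw $\omega$ uniformly from $\Omega$. Let $\mathcal D^a$ be a sample from scenario $(a,\omega)$, and put
$$B^a=\{F\in B(H^{a,\omega}):|V(F)|\le b/(28R)\}.$$
Lemmas 3.6 and 3.7 give
$$\mathbb E\,\pi(B^a\mid\mathcal D^a)\ge2\gamma-o(1).\tag{3.7}$$

Given $\omega$, we couple the samples subject by subject. Let $Z^a=j$ if the subject's observed gap is $(t_j,t_{j+1}]$ with $j\in J$, and $Z^a=0$ otherwise. The law of $Z^a$ is affine in $a$. Couple $Z^0$ and $Z^1$ maximally, and draw one independent uniform variable on $(0,1)$. Set $Z^a=Z^1$ if that variable is at most $a$, and $Z^a=Z^0$ otherwise. Complete each observation from its conditional law given $Z^a$.

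By (3.5), a subject contributes to $Y_j^a-Y_j^{a'}$ with probability at most $C\Lambda_1/n$. This difference therefore has conditional variance at most $C\Lambda_1$. The absolute deviations from the conditional means, summed over $J$, are $O_P(m\sqrt{\Lambda_1})$. Since $|u_j|\le CA^{1/3}$, Lemma 3.4 together with (3.1), (3.4) and (3.5) yields, uniformly on $\mathcal N$,
$$\ell^a-\ell^{a'}=-(a-a')bw\Lambda_1\big(U+\tfrac72V\big)+o_P(\Lambda_1).$$

Let $a>a'$. By Lemma 3.5, the values of $U+\frac72V$ on $B^a$ exceed those on $B^{a'}$ by at least $b/(4R)-o(1)$. As $\Lambda_1\to\infty$, inequality (3.3) gives
$$\pi(B^{a'}\mid\mathcal D^{a'})\,\pi(B^a\mid\mathcal D^a)\to0\quad\text{in probability}.$$
Hence the second largest of the $R$ numbers $\pi(B^a\mid\mathcal D^a)$ tends to zero in probability, and their sum has expectation at most $1+o(1)$. This contradicts (3.7) and proves (3.6).

In any scenario, $\mu$ gives mass at least $c/m$ to each $t_j$ and at least $c$ to each point of $\mathcal T$. So $d_\mu(F,H)\ge c\|F-H\|$. By (2.1), the same bound holds for $d_n$ on regular samples. As $\varepsilon_n=A/l$, the event in the definition of $S_n$ then implies $F\in B(H)$. The posterior mass of $B(H)$ is at most $\pi(B(H)\mid\mathcal D)$. Consequently,
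$$\inf_{\text{scenarios}}S_n\to0.\tag{3.8}$$

*Part (i).* Let $Q^\circ$ inspect once, at time $1$. Then $K=2$ has probability at most $\delta$ in every scenario. To obtain densities, shift each inspection to the left by an independent uniform variable on $(0,n^{-3})$.

With probability $1-O(n^{-2})$, no outcome changes. Both losses and all gap masses change by $O(n^{-3})$, uniformly on $\mathcal F$. On $\mathcal N$ every gap has mass at least $c/m$, so $\pi$ changes by a factor $\exp\{O(m/n^2)\}$. Thus the deduction of (3.8) from (3.6) remains valid.

*Part (ii).* We use a category argument, in the manner of Freedman (1965). Let $\mathcal Q$ be the set of schemes with $K\le2$ and rational times. Under the supremum and total variation distances, $\mathcal G\times\mathcal Q$ is complete.

There are countably many possible samples. Their probabilities, and both losses, are continuous in $(F_0,Q)$. By Fatou's lemma $1-S_n$ is lower semicontinuous, so $O_i=\bigcup_{n\ge i}\{S_n<1/i\}$ is open.

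The permitted pairs $(F^\circ,Q^\circ)$ are dense, even if the mesh of $\mathcal T\cup\{0\}$ is required to be arbitrarily small. A scenario's truth is within $3A+M\cdot\text{mesh}$ of $F^\circ$, and its scheme is within $2\delta$ of $Q^\circ$. Since $\delta$ is arbitrary, (3.8) shows that $O_i$ is dense.

Finally, the members of $\mathcal G$ whose slope jumps by at least $1/i$ somewhere in $[1/i,1-1/i]$ form a closed set with empty interior. Baire's theorem gives a pair in $\bigcap_iO_i$ whose first component is $C^1$. ∎

### 3.2 Proofs of the upper bounds

We use the prior mass and testing method of Ghosal, Ghosh and van der Vaart (2000). Constants now depend only on $\Pi$, $M$ and $\kappa$. Let $D=\lceil n^{1/4}\rceil$ if $\kappa>1$, and $D=\lceil n^{1/5}\rceil$ if $\kappa=1$. Let $\bar K=n^{-1}\sum_iK_i$. Both lemmas assume the conditions of Theorem 3.2.

**Lemma 3.8.** *For each $F_0\in\mathcal F_M$ there is a set $\mathcal S$ with $\Pi(\mathcal S)\ge e^{-CDl^2}$ such that, for all $F\in\mathcal S$ and all $(K,T)$,*
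$$\sum_I\frac{F_0(I)^2}{F(I)}\le1+C\{n^{-1}+D^{-4}+(K-1)D^{-3}\}.$$

**Lemma 3.9.** *Let $\epsilon=C_1l\sqrt{D/n}$ with $C_1\ge1$. There are tests $\Phi$ with $\mathbb E_{F_0}\Phi\to0$ uniformly in $F_0$ and $Q$, such that for large $n$ and all $F\in\mathcal F$,*
$$\mathbb E_F\big[(1-\Phi)\mathbf 1\{d_n(F,F_0)\vee d_\mu(F,F_0)>\epsilon,\ \bar K\le\sqrt l\}\big]\le2e^{-n\epsilon^2/512}.$$

*Proof of Theorem 3.2.* Let $Z=\int\prod_i\{F(I_i)/F_0(I_i)\}\,d\Pi(F)$. Jensen's inequality and Lemma 3.8 give
$$\mathbb E_{F_0}\frac{\Pi(\mathcal S)}Z\le\sup_{F\in\mathcal S}\Big(\mathbb E\sum_I\frac{F_0(I)^2}{F(I)}\Big)^n\le e^{CD}.$$
By Markov's inequality, the event $\{Z\ge e^{-C_2Dl^2},\ \bar K\le\sqrt l,\ \Phi=0\}$ has probability tending to one uniformly, for some $C_2$ that does not depend on $C_1$. By Fubini's theorem and Lemma 3.9, this event contributes at most $2\exp\{(C_2-C_1^2/512)Dl^2\}$ to the expected posterior mass of $\{d_n\vee d_\mu>\epsilon\}$. Take $C_1$ large. ∎

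*Proof of Corollary 3.3.* The reduced data follow the scheme with $K=1$ and inspection law $\mu$. Apply Theorem 3.2 with $\kappa=1$. ∎

## 4 Appendix: proofs of technical results

Throughout, $\varphi(u)=e^u-1-u$.

### 4.1 Proof of Lemma 3.4

Let $y=F-F^\circ$, $j\in J$ and $r=\lceil mA^{1/3}\rceil$. Each of the ranges $(j,j+r]$ and $(j+2r,j+3r]$ contains an index at which $|y|\le4A^{2/3}$. Comparing $f_j$ with the chord between these two indices gives
$$f_j\ge f^\circ_{j+3r}-8A^{2/3}m/r\ge f_j^\circ-CA^{1/3}.$$
Two ranges to the left of $j$ give the matching upper bound.

Consider an inspection vector of $Q^\circ$ with probability $p$ in the scenario. Its gap $I$ is observed $npF^\circ(I)+O(nA+\sqrt{nl})$ times, and
$$\log\{F(I)/F^\circ(I)\}=y(I)/F^\circ(I)+O(A^2).$$
Since $y(I)=O(A)$ and $\sum_Iy(I)=0$, such subjects contribute $O(nA^2+A\sqrt{nl})$ to $\ell$.

The remaining subjects contribute
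$$\sum_{j\in J}Y_ju_j+\sum_{j=0}^{3m}\Big\{Y_j^-\log\frac{F_j}{F_j^\circ}+Y_j^+\log\frac{1-F_j}{1-F_j^\circ}\Big\}.$$
As $\max_j|y_j|\le4mA\to0$, both logarithms are $O(|y_j|)$. Replacing $Y_j^\pm$ by their means therefore costs $O(mA\sqrt{\nu l})=O(A\sqrt{nml})$. By (3.2), the second sum then becomes
$$s\,\Gamma(H,F)+\nu\sum_{j\in J}W_j(\psi_{j+1}-\psi_j),\qquad\psi_j=(1-H_j)\log\frac{1-F_j}{1-F_j^\circ}.$$

Put $v=H-F^\circ$ and $\chi(S,y,v)=(S-v)\log(1-y/S)+y$. Then $\psi_j=-y_j+\chi(1-F_j^\circ,y_j,v_j)$. The derivatives of $\chi$ in $y$ and $v$ are $O(|y|+|v|)$, and its derivative in $S$ is $O((|y|+|v|)^2)$.

Over a cell $j\in J$, both $y$ and $v$ change by $O(A^{1/3}/m)$, and $S$ changes by $O(1/m)$. Also $|y|+|v|\le CmA\le CA^{1/3}$. So $\chi$ changes by at most
$$CA^{1/3}m^{-1}(|y_j|+|y_{j+1}|+|v_j|+|v_{j+1}|).$$
Summing over $J$ gives
$$\nu\sum_{j\in J}W_j(\psi_{j+1}-\psi_j)=-\lambda\sum_{j\in J}W_j(f_j-f_j^\circ)+O(\nu A^{4/3}).$$
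All the errors are $o(\Lambda_1)$ by (3.1). ∎

### 4.2 Proof of Lemma 3.5

We have $|h_j^{a,\omega}-f_j^\circ|\le Cb/m$, so the chord slopes decrease strictly if $b$ is small. The partial sums of $\sigma_j\omega_j$ are bounded by one, and those of $\sigma_j$ are $O(m/q)=O(m^2A)$. Since $f_j^\circ$ is bounded and monotone, summation by parts gives $|H^{a,\omega}-F^\circ|\le CbA$ at all nodes. Choose $b$ with $Cb\le1/5$. Then $\|H^{a,\omega}-F^\circ\|\le A$.

Write $H=H^{a,\omega}$. For $F\in B(H)$, Lemma 3.4 gives
$$U(F)=\frac{ab}m\sum_{j\in J}\sigma_j^2(1-4\omega_j)+\sum_{j\in J}\frac{\sigma_j}{f_j^\circ}(f_j-h_j)+O(mA^{2/3}).$$
The first term equals $ab/2$. The sequence $\sigma_j/f_j^\circ$, extended by zero outside $J$, has increments $O(q/m)$. Summation by parts therefore bounds the second term by $Cqm\|F-H\|=O(l^{-1/2})$. The last term is $o(1)$ by (3.1). ∎

### 4.3 Proof of Lemma 3.6

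Let $(H,1,W)$ be scenario $(a,\omega)$, and let $\mathcal D$ be a regular sample from it. We split $B(H)\cap\mathcal M_\eta$ into small classes. For each class we construct a second scenario whose data favour that class, although its truth lies elsewhere.

*The classes.* Fix a small $\zeta\in(0,1)$, and put $r=\lceil4mNA\rceil$. Then $mNA\to\infty$, $m/r\to\infty$ and $m/r=o(N)$. Classify $F$ by the numbers $\lfloor Nf_j/\zeta\rfloor$ for $0\le j<3m$, and $\lfloor F_j/A\rfloor$ for $j$ a multiple of $r$. The first sequence is monotone with values in $[0,CN/\zeta]$. Hence there are at most $\exp(CNl/\zeta)$ classes.

Fix a nonempty class $\mathcal C$ and $F^*\in\mathcal C$. Every $F\in\mathcal C$ satisfies
$$\max_j|f_j-f_j^*|\le\zeta/N,\qquad\max_j|F_j-F_j^*|\le6A.\tag{4.1}$$

*The second truth.* Put $z_j=h_j-f_j^*$. Mark $j\in J$ if $|z_j|>1/N$ and $|H_j-F_j^*|\le A$. The second condition fails for at most $m/\sqrt l$ indices, so at least $\eta m/2$ indices are marked.

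Cut $J$ at every $r$th marked index. Each half-open segment between successive cuts has at least $r$ indices, and on it
$$\frac1m\sum|z_j|\ge4A,\qquad\Big|\frac1m\sum z_j\Big|\le2A .$$
The segment therefore contains a *crossing*, meaning a pair $j,j+1$ with $z_jz_{j+1}\le0$.

Form groups of six consecutive segments. There are at least $\eta m/(13r)$ groups. Within each group, define $\tau_j$ as follows:

- it is a positive constant from the second index of a crossing in segment 1 to the end of segment 2;
- it is a negative constant from the start of segment 4 to the first index of a crossing in segment 5.

Set $\tau_j=0$ everywhere else. Choose the two constants so that $m^{-1}\sum\tau_j|z_j|$ equals $A$ on the first stretch and $-A$ on the second. Each stretch contains a full segment, so $|\tau_j|\le1/4$.

Let $x_j=m^{-1}\sum_{i<j}\tau_i|z_i|$, and let $x=0$ at the other nodes. Then $0\le x\le A$. Moreover, $x=A$ on each segment 3, and $x=0$ on each segment 6 and outside $J$. Define
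$$H'=\tfrac12(H+F^*)+x .$$
Then $\|H'-F^\circ\|\le3A$, and
$$h_j'=(\tfrac12+\tau_j)(h_j\vee f_j^*)+(\tfrac12-\tau_j)(h_j\wedge f_j^*).$$

Both the maximum and the minimum are nonincreasing in $j$, and their sum decreases strictly. So $h'_{j+1}<h'_j$ whenever $\tau_{j+1}\le\tau_j$. The sequence $\tau$ increases only at crossings, and there
$$h'_{j+1}\le h_{j+1}\vee f^*_{j+1}\le h_j\wedge f_j^*\le h_j'.$$
Equality throughout would force $h_j=h_{j+1}$, which is excluded. Away from $J$, the chord slopes of $H'$ are the averages of those of $H$ and $F^*$. Hence $H'$ is admissible.

*The second scheme.* Write $h_j'=\theta_jh_j+(1-\theta_j)f_j^*$, where $\theta_j=\frac12+\tau_j\operatorname{sign}z_j\in[\frac14,\frac34]$. Put $W_j'=W_j/\theta_j$. For $j\in J$ we have $W_j'\le1$, $W_j'-W_j\ge c$, and
$$W_j'h_j'=W_jh_j+(W_j'-W_j)f_j^*.\tag{4.2}$$
By hypothesis, scenario $(H',2,W')$ has a regular sample $\mathcal D'$ with $\pi(B(H')\mid\mathcal D')\ge\gamma$.

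*Comparison.* Put $v_j=\log(f_j/f_j^*)$ and $\xi_j=(Y_j'-\mathbb EY_j')-(Y_j-\mathbb EY_j)$. Define
$$\Theta(F)=(\ell'-\ell)(F)-(\ell'-\ell)(F^*).$$
By (3.4), $2\Gamma(H',F)-\Gamma(H,F)=\Gamma(F^*,F)+O(nA^2)$. Lemma 3.4 and (4.2) therefore give, on $\mathcal N$,
$$\Theta(F)=\{\Gamma(F^*,F)-\Gamma(F^*,F^*)\}-\lambda\sum_{j\in J}(W_j'-W_j)f_j^*\varphi(v_j)+\sum_{j\in J}\xi_jv_j+o(\Lambda_1).$$
The term in braces is $-\nu$ times a sum of Bernoulli Kullback–Leibler divergences. It is nonpositive, and by (4.1) it is $O(nA^2)$ on $\mathcal C$.

Let $\rho=k^{-1}\sum_J|v_j|$. On each block, regularity and summation by parts bound $|\sum\xi_jv_j|$ by $C\sqrt{\lambda kl}$ times the sum of $\min|v_j|$ and the variation of $v$ on that block. By monotonicity of $f$ and $f^*$, the variation of $v$ on $J$ is bounded. Since $\lambda kl=\Lambda_2Nl=o(\Lambda_2^2)$,
$$\Big|\sum_{j\in J}\xi_jv_j\Big|\le(1+\rho)\,o(\Lambda_2).$$
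Also $\varphi(v_j)\asymp v_j^2$, and $\lambda\sum_Jv_j^2\ge\Lambda_2\rho^2$ by the Cauchy–Schwarz inequality. Together with (4.1), these bounds yield
$$\inf_{\mathcal C}\Theta\ge-C\zeta^2\Lambda_2-o(\Lambda_2),\qquad\Theta\le-c\Lambda_2\rho^2+(1+\rho)\,o(\Lambda_2)\ \text{ on }\mathcal N.\tag{4.3}$$

Now let $F\in B(H')$ and $y=F-F^*$. Then $\|y-x\|\le2A/\sqrt l$. In each group, the variation of $y$ is at least its average on segment 3 minus its average on segment 6. Summing over the groups,
$$\frac1m\sum_{j\in J}|f_j-f_j^*|\ge\frac{\eta m}{13r}A-\frac mr\,\frac{2A}{\sqrt l}\ge\frac{c\eta}N .$$
Thus $\rho\ge c\eta$, and (4.3) gives $\sup_{B(H')}\Theta\le-c\eta^2\Lambda_2$.

Take $\zeta$ to be a sufficiently small multiple of $\eta$. Then (3.3) gives $\pi(\mathcal C\mid\mathcal D)\le\gamma^{-1}e^{-c\eta^2\Lambda_2}$. Summing over the classes proves the lemma, because $Nl=o(\Lambda_2)$. ∎

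### 4.4 Proof of Lemma 3.7

We compare the posterior with measures that do not depend on most of the signs. This is in the spirit of PAC-Bayesian symmetrisation (Catoni, 2007).

Call a block *bad* for $F$ if $|f_j-f_j^\circ|>C_3/N$ for some $j$ in it, and *good* otherwise. Take $C_3$ large. If $f_j-f_j^\circ>C_3/N$, monotonicity gives $f_i-h_i^{a,\omega}>1/N$ throughout the preceding block. A negative deviation propagates in the same way to the following block. Hence $F\in\mathcal N\setminus\mathcal M_\eta$ has at most $2\eta N+2\le3\eta N$ bad blocks.

For a set $E$ of at most $3\eta N$ blocks, let $\mathcal N_E$ consist of the $F\in\mathcal N$ whose set of bad blocks is $E$. This set does not depend on $\omega$. We may assume $\Pi_n(\mathcal N_E)>0$.

For even $j$, put $\Delta_j=u_j-u_{j+1}$. Then
$$V=\sum_{j\text{ even}}\sigma_j\omega_j\Delta_j,\qquad|\Delta_j|\le C(f_j-f_{j+1}+1/m).$$
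Let $F\in\mathcal N_E$. On each good block, $\sum|\Delta_j|\le C/N$. Across a maximal string of $i$ bad blocks, $f$ drops by at most $Ci/N$, as the neighbouring good blocks show. If the string reaches an end of $J$, Lemma 3.4 gives the same bound with $CA^{1/3}$ added.

The bad blocks thus contribute at most $C\eta+o(1)$ to $|V|$. This is below $\varrho/2$ for small $\eta$. Let $V_E$ be the contribution of the good blocks to $V$. Over these blocks $\sum\Delta_j^2\le C/N$. For fixed $F\in\mathcal N_E$, Hoeffding's inequality therefore gives
$$\mathbb P_\omega(|V_E(F)|>\varrho/2)\le2e^{-c\varrho^2N},\tag{4.4}$$
with $c$ independent of $\eta$.

Put $\xi_j=Y_j-\lambda w(1+\omega_j/2)$. On regular samples, $|\xi_j|\le C\sqrt{\lambda l}$. The $j$th summand in Lemma 3.4 equals $\xi_ju_j-\lambda w(1+\omega_j/2)\varphi(u_j)$. For even $j$ in a good block, summands $j$ and $j+1$ therefore add up to
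$$(Y_j+Y_{j+1}-2\lambda w)u_j-2\lambda w\varphi(u_j)+O\big((\sqrt{\lambda l}+\lambda/N)|\Delta_j|\big).$$

Define $\tilde\ell_E$ from the expansion in Lemma 3.4 by dropping these remainders and the $o(\Lambda_1)$ term, and by replacing $\Gamma(H^{a,\omega},F)$ with $\Gamma(F^\circ,F)$. By (3.1) and (3.4), regular samples satisfy
$$\sup_{\mathcal N_E}|\ell-\tilde\ell_E|=o(N).\tag{4.5}$$

The function $\tilde\ell_E$ depends only on the variables $(\omega_j,Y_j)$ inside $E$ and on the pair totals $Y_j+Y_{j+1}$ outside $E$. Given $\omega$, these counts are multinomial. By (3.5), a pair total has mean $2\lambda w-2abw\Lambda_1\sigma_j$, which does not involve $\omega$. Hence the random probability measure $\tilde\pi_E\propto\mathbf 1_{\mathcal N_E}e^{\tilde\ell_E}d\Pi_n$ is independent of the signs outside $E$.

It follows from (4.4) and (4.5) that
$$\mathbb E\big[\mathbf 1_{\rm regular}\,\pi(\mathcal N_E\cap\{|V|>\varrho\}\mid\mathcal D)\big]\le e^{o(N)}\,\mathbb E\,\tilde\pi_E(|V_E|>\varrho/2)\le e^{-c\varrho^2N+o(N)}.$$
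There are at most $\exp\{3\eta N\log(e/(3\eta))\}$ sets $E$. For small $\eta$, the sum over $E$ tends to zero. Irregular samples have probability $o(1)$. ∎

### 4.5 Proof of Lemma 3.8

Let $\tilde F=(1-1/n)F_0+n^{-1}\Psi(\cdot,2)$. On $[0,1]$ its density $\tilde f$ lies in $[1/(2n),M+1]$. Cut $[0,1]$ where $\tilde f$ crosses a power of $1+1/D$, and where $\tilde F$ or $1-\tilde F$ equals $(i/D)^2$ for an integer $i$. This gives $O(Dl)$ cells.

Let $F^*$ interpolate $\tilde F$ linearly on these cells, and continue with its last slope until it reaches one. Then $F^*$ is concave and $F^*(2n+1)=1$. Its density satisfies $|\tilde f-f^*|\le f^*/D$ almost everywhere on $[0,1]$.

For $t\in[0,1]$, put $e(t)=\tilde F(t)-F^*(t)$ and $p=F^*(t)\wedge(1-F^*(t))$. The cell containing $t$ has mass at most $2\sqrt p/D+D^{-2}$, and $e$ vanishes at all cell endpoints. Hence
$$|e(t)|\le D^{-1}\min\{p,\ 2\sqrt p/D+D^{-2}\}\le3\sqrt p\,D^{-2}.$$
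Each of the two outer gaps therefore has $e(I)^2/F^*(I)\le9D^{-4}$. Each inner gap has $|e(I)|\le\min\{6D^{-2},F^*(I)/D\}$. Consequently,
$$\sum_I\frac{\tilde F(I)^2}{F^*(I)}=1+\sum_I\frac{e(I)^2}{F^*(I)}\le1+18D^{-4}+6(K-1)D^{-3}.$$
Since $F_0(I)\le\tilde F(I)/(1-1/n)$, it suffices to show that $f\ge(1-C/n)f^*$ has prior probability at least $e^{-CDl^2}$. Domination of this kind is also used in the consistency proof of JMP.

Write $F^*=\sum_{i\le r}w_i\Psi(\cdot,\theta_i)$ with $r=O(Dl)$. Move each $\theta_i<1/n$ to $1/n$, and multiply its weight by $1/(n\theta_i)$. This does not decrease the density, and adds mass at most $(M+1)/n$. Renormalise, keeping the notation $w_i,\theta_i$.

In the stick-breaking representation of $G$ (Sethuraman, 1994), require for each $i\le r$ that

- the $i$th atom lies in $[\theta_i,(1+1/n)\theta_i]$;
- the $i$th weight lies in $(1-1/n)w_i+[0,1/(2nr)]$.

These requirements imply the desired domination. By (2.2), each location requirement has probability at least $n^{-C}$. Given the earlier weight requirements, the next one asks a Beta$(1,\alpha)$ variable to fall in a subinterval of $[0,1-1/(2n)]$ of length at least $1/(2nr)$. This also has probability at least $n^{-C}$. The product is at least $e^{-CDl^2}$. ∎

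### 4.6 Proof of Lemma 3.9

We use the following bound of Bronshtein (1976). For $0<h\le1$, the concave 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(Ch^{-1/2})$ supremum-norm balls of radius $h$.

Take $h=\sqrt{D/n}$, and apply the bound after rescaling on each of $O(l)$ intervals $[t,2t]$ covering $[h,1]$. This gives a set $\mathcal H\subset\mathcal F$ that approximates every $F\in\mathcal F$ within $h$ on $[h,1]$. It satisfies $\log|\mathcal H|\le Ch^{-1/2}l\le CDl$.

For a given subject, let $u$ be the last inspection before $h$, with $u=0$ if there is none. Let $I'$ range over the gaps that remain after deleting all inspections before $h$. Then
$$\sum_I|F(I)-F_0(I)|\le2F(u)+2F_0(u)+\sum_{I'}|F(I')-F_0(I')|.$$
For $H\in\mathcal H$, define the observable variable
$$\psi_H=2\cdot\mathbf 1\{X\le u\}+\sum_{I'}\operatorname{sign}\{H(I')-F_0(I')\}\mathbf 1\{X\in I'\}.$$
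Put $\bar\psi_H=\psi_H-\mathbb E_{F_0}(\psi_H\mid K,T)$, which lies in $[-4,4]$. If $H$ approximates $F$, then $\sum_{I'}|F(I')-H(I')|\le2Kh$. Since $F_0(u)\le Mh$,
$$\mathbb E_F(\bar\psi_H\mid K,T)\ge\sum_I|F(I)-F_0(I)|-4(M+K)h.\tag{4.6}$$

Let $\Phi=1$ when the sample mean of some $\bar\psi_H$ exceeds $\epsilon/4$, and $\Phi=0$ otherwise. Hoeffding's inequality gives $\mathbb E_{F_0}\Phi\le|\mathcal H|e^{-n\epsilon^2/512}\to0$.

Now let the data come from $F$, and let $H$ approximate $F$. If $d_n(F,F_0)>\epsilon$ and $\bar K\le\sqrt l$, then by (4.6) the sample mean of $\bar\psi_H$ has expectation at least $\epsilon/2$ given the inspections. If $d_\mu(F,F_0)>\epsilon$, then by (2.1) and $\mathbb EK\le\kappa$ its unconditional expectation is at least $\epsilon/2$. Hoeffding's inequality, applied conditionally in the first case and unconditionally in the second, completes the proof. ∎
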